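# Lower bounds for capacitated facility location: conditional hardness under a budget, and a barrier for large swaps

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove two lower bounds for facility location with hard capacities. The first is for minimizing the service cost under a budget on opening costs, when capacities are non-uniform and service costs are $p$-th powers of distances for a fixed $p>1$ (the $k$-means objective has $p=2$). Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this problem has no constant-factor approximation, even in $\mathbb R^3$ with opening costs 0 and 1. Without capacities, the same case has one. The second bound is unconditional and is for metric costs and uniform capacities. For every $\epsilon>0$, local search has locality gap at least $3-\epsilon$ under every scaling of the opening costs, even if a move may exchange a small constant fraction of the open facilities. For uniform capacitated $k$-median, swaps of size $t$ have locality gap $\Omega(\log(k/t))$.

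**Keywords** Facility location · Hard capacities · Hardness of approximation · Local search · Small-set expansion

**Mathematics Subject Classification** 90B80 · 68Q17 · 68W25

## 1 Introduction

An instance of capacitated facility location consists of clients $C$ and facilities $F$ in a metric space with distance $d$. Facility $i$ can be opened once, at cost $f_i$, and can then serve at most $u_i$ clients. Serving client $j$ from $i$ costs $d(i,j)^p$, and we call the costs *metric* when $p=1$. For a set $S$ of open facilities, let $f(S)$ be its opening cost and $c(S)$ the least cost of serving all clients from it. The *facility location problem* is to minimize $f(S)+c(S)$. The *budgeted problem* is to minimize $c(S)$ subject to $f(S)\le b$. When every $f_i$ is 1, the budgeted problem is capacitated $k$-median for $p=1$ and capacitated $k$-means for $p=2$.

For metric costs and uniform capacities, Korupolu et al. [18] showed that adding, deleting and swapping single facilities gives a constant approximation for facility location. Chudak and Williamson [6] lowered the ratio to $3+2\sqrt2$. Aggarwal et al. [2] lowered it to 3 and gave an example showing that these operations can do no better. For non-uniform capacities, Bansal et al. [5] obtained ratio 5.

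Less is known under a budget. Capacitated $k$-median has an $O(\log k)$-approximation (see [1]). It has constant approximations if the budget or the capacities may be exceeded by a factor $1+\epsilon$ (see [10]), or if the running time may be exponential in $k$ [9]. For uniform capacities, local search achieves a constant ratio when it may open a constant factor more than $k$ facilities [16, 18].

Without capacities, the best possible ratios are now known: $1.463\ldots$ for facility location and $1+2/e$ for $k$-median [14, 17, 21]. This leaves the question of whether capacities make such problems harder, or only make our algorithms worse. To our knowledge, the only hardness bounds for the capacitated problems above are constants inherited from the uncapacitated case [7, 8, 14]. Stronger bounds are known when many group constraints are added [13].

In this paper we show that, under a standard hypothesis, capacities can raise the ratio beyond every constant. The problem is the budgeted one with $p>1$ and opening costs 0 and 1. That is, some facilities already exist and we may choose $b$ more. Without capacities this has a constant approximation: place a very heavy client on each existing facility and use an algorithm for ordinary clustering, such as [15]. With capacities it has none, assuming the Small-Set Expansion Hypothesis [22] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This holds in three dimensions and for $p$ arbitrarily close to 1.

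We also show, with no assumption, that larger moves do not help local search for metric costs and uniform capacities. The factor 3 of [2] remains tight for moves involving a small constant fraction of the solution, under every scaling of the opening costs. For $k$-median no constant swap size gives a constant ratio, whereas single swaps do so without capacities [4]. The closest earlier result is by Friggstad and Wu [12]. Their moves open a constant number of facilities. They show that their ratio 3 for uniform opening costs is tight, and that these moves do not improve the known locality gap for general opening costs.

Both of our results are negative, and neither improves an approximation ratio. The hardness result needs $p>1$, non-uniform capacities and free facilities. It does not cover metric costs, or capacitated $k$-means in which every facility counts against the budget.

Our starting point is the example of [2]. There every facility is full, so a swap must pass $U$ clients from the closed facility to the opened one along $U$ paths, and nearly all these paths are long. We turn this obstacle to one algorithm into an obstacle to all algorithms. The budget forces a small set of swaps, and the displaced clients must travel along a sparse graph. If the swapped facilities span a dense subgraph, almost every client needs only one edge. If all small subgraphs are close to forests, many clients need long paths. The exponent prevents the clients from sharing one short path: a row of small facilities passes $t$ clients at $t^p$ times the cost of one.

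Several ingredients are borrowed. Rows of points serve as wires in geometric hardness proofs such as [20]. Manurangsi [19] used the same hypothesis for dense subgraph problems. Dinitz et al. [11] sampled the edges of a hard instance to remove short cycles. The local sparsity of random graphs is standard; see for example [3].

## 2 Preliminaries

Several clients may share a point. A set of facilities is feasible if its total capacity is at least $|C|$. We write $\mathrm{OPT}(b)$ for the optimum of the budgeted problem.

Let $G$ be a regular multigraph on the vertex set $V$, and replace each edge by two opposite arcs. For $X,Y\subseteq V$, let $\mu(X,Y)$ be the fraction of the arcs that go from $X$ to $Y$.

**Small-Set Expansion Hypothesis** ([22]) *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.*

- **Yes** *Some $W\subseteq V$ with $|W|=\delta|V|$ has $\mu(W,W)\ge(1-\eta)\delta$.*
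- **No** *Every $W\subseteq V$ with $|W|=\delta|V|$ has $\mu(W,W)\le\eta\delta$.*

We may assume that $\delta|V|$ is an integer and is at least 2.

**Theorem 1** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $p>1$ and $\beta\ge1$ there is $\epsilon>0$ such that no polynomial-time algorithm, even a randomized one, finds a set $S$ with*
$$f(S)\le(1+\epsilon)b\quad\text{and}\quad c(S)\le\beta\,\mathrm{OPT}(b).$$
*This holds even if all points lie in Euclidean $\mathbb R^3$, all opening costs are 0 or 1, and all capacities are $1$, $U$ or $U+1$ for a constant $U=U(p,\beta)$.*

A *move* replaces $S$ by $(S\setminus A)\cup B$, where $A\subseteq S$ and $B\cap S=\emptyset$. Its *size* is $\min(|A|,|B|)$. A move of size $t$ may therefore open $t$ facilities and close any number, or the reverse. Only moves to feasible solutions are allowed.

**Theorem 2** *The following hold for metric costs and uniform capacities.*

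1. *For every $U\ge12$ there is $\delta>0$ with the following property. For all $k$ and all $\lambda>0$, some facility location instance with capacity $U$ has a solution $S$ of $k$ facilities that costs at least $3-30/(U+6)$ times the optimum, although no move of size at most $\delta k$ decreases $\lambda f(S)+c(S)$.*
2. *For all $k\ge t\ge1$, some $k$-median instance with capacity 12 has a solution that costs at least $\lfloor\log_2(k/t)/413\rfloor$ times the optimum, although no move of size at most $t$ improves it.*

Both proofs use two elementary facts.

**Lemma 1** *Let $A$ and $B$ be disjoint vertex sets of a directed multigraph. Suppose that no arc enters $A$, and that every vertex outside $B$ has in-degree at most its out-degree. Then there are arc-disjoint trails from $A$ to $B$, one beginning with each arc that leaves $A$.*

*Proof* Build the trails one at a time, stopping at the first vertex of $B$. A trail that enters any other vertex can leave it by an unused arc. □

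We call these trails *chains*. In our applications, each arc is a client who is served away from home.

**Lemma 2** *Let $J$ be a union of paths in a multigraph, each joining two distinct vertices of a set $T$. If $J$ has $x$ vertices and at most $x+q$ edges, then at most $2(|T|+q)$ edges of $J$ have an end in $T$.*

*Proof* At least $x-|T|$ vertices of $J$ lie outside $T$, and each of them has degree at least 2. So the degrees of the vertices in $T$ sum to at most $2(x+q)-2(x-|T|)$. □

Section 3 turns $G$ into a sparse graph whose small subgraphs are close to forests in the No case. Section 4 places that graph in $\mathbb R^3$ and proves Theorem 1. Section 5 proves Theorem 2 and is independent of Sects. 3 and 4.

## 3 Hiding a dense subgraph

Let $U$, $K$ and $m$ be positive integers. Let $L$ and $R$ be disjoint copies of $V\times\{1,\dots,m\}$, and put
$$n=m|V|,\qquad h=\delta n.$$
We form a bipartite multigraph $H$ on $L\cup R$ from $Un$ independent edges. To draw an edge, pick a uniformly random arc $(v,v')$ of $G$, and join a random copy of $v$ in $L$ to a random copy of $v'$ in $R$. Since $G$ is regular, each end of an edge is uniform on its side.

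**Lemma 3** *In the Yes case, with probability at least $9/10$, there are sets $A\subseteq L$ and $B\subseteq R$ of size $h$ and a subgraph $H'$ of $H$ on $A\cup B$, of maximum degree at most $U$, with*
$$Uh-|E(H')|\le10\,(\eta+U^{-1/2})\,Uh.$$

*Proof* Let $A$ and $B$ be the copies of $W$. The expected number of edges between them is at least $(1-\eta)Uh$. Obtain $H'$ by deleting at most $(\deg_H(x)-U)^+$ of these edges at each $x\in A\cup B$.

The degree of $x$ has mean $U$ and variance at most $U$, so the expectation of $(\deg_H(x)-U)^+$ is at most $\sqrt U/2$. The nonnegative variable $Uh-|E(H')|$ therefore has expectation at most $\eta Uh+h\sqrt U$. Markov's inequality gives the claim. □

We now turn to the No case.

**Lemma 4** *In the No case, let $X\subseteq L\cup R$ have at most $Kh$ vertices. Then a random edge has both ends in $X$ with probability at most $36K^2\eta\delta$.*

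*Proof* Let $w(v)$ and $w'(v)$ be the fractions of the copies of $v$ in $L$ and in $R$ that belong to $X$. The probability is $\sum_{v,v'}\mu(\{v\},\{v'\})\,w(v)w'(v')$.

This is bilinear in $w$ and $w'$. Both lie in the polytope $\{w\in[0,1]^V:\sum_v w(v)\le K\delta|V|\}$, whose vertices are integral. So the probability is at most $\mu(Y,Y)$ for some $Y$ with $|Y|\le2K\delta|V|$.

Split $Y$ into at most $6K$ parts of size at most $\delta|V|/2$. Any two parts lie in a common set of size $\delta|V|$. Hence $\mu(Y,Y)\le(6K)^2\eta\delta$. □

The next lemma is the main step. It matters that $\eta$ is chosen independently of $\delta$, because the hypothesis supplies $\delta$ only after $\eta$ is fixed. A union bound over all sets $X$ would cost about $\log(1/\delta)$ bits per vertex. We instead describe $X$ by a spanning forest of $H$, which in effect costs only $\log(4U)$ bits per vertex.

**Lemma 5** *Given $U$ and $K$ there is $\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $m$ is large enough in terms of $U$, $K$ and $\delta$, then in the No case, with probability at least $9/10$,*
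$$\text{every } X\subseteq L\cup R \text{ with } |X|\le Kh \text{ spans at most } |X|+h \text{ edges of } H.\tag{1}$$

*Proof* Choose $\eta_0$ so that
$$2(4U)^K\,(72eUK^2\eta_0)^{1/2}\le1/20.\tag{2}$$
Choose an integer $g\ge K$ with $(K/g)\log_2\bigl(2eg/(K\delta)\bigr)\le1$. Then the number of subsets of $L\cup R$ of size at most $Kh/g$ is at most $(2eg/(K\delta))^{Kh/g}\le2^h$. Take $m\ge80g^2U^g/\delta$.

We first count short cycles, treating two parallel edges as a cycle of length 2. A cycle of length $\ell$ is specified by a starting vertex and a sequence of $\ell$ distinct edge indices, which gives at most $2n(Un)^\ell$ choices. Each of the first $\ell-1$ edges meets the current vertex with probability $1/n$. The last edge joins two given vertices with probability at most $1/(nm)$.

So the expected number of cycles of length $\ell$ is at most $2nU^\ell/m$. The expected number of edges on cycles of length at most $g$ is then at most $2g^2U^gn/m\le h/40$. With probability at least $19/20$ there are at most $h/2$ such edges.

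Suppose that this holds and that $X$ violates (1). Take a spanning forest of the subgraph induced by $X$. More than $h$ edges of this subgraph lie outside the forest. In a component with at most $g$ vertices, every such edge lies on a cycle of length at most $g$. So the components with more than $g$ vertices contain at least $q=\lceil h/2\rceil$ of these edges.

It follows that $H$ contains a *witness*. This is a rooted forest with at most $Kh/g$ roots and at most $Kh$ vertices, together with $q$ further edges whose ends lie in the forest. We describe a witness by the following data.

1. The set of roots, for which there are at most $2^h$ choices.
2. The number of children of each vertex in breadth-first order. Written in unary, this is a binary string of length less than $2Kh$, so there are at most $4^{Kh}$ choices.
3. The indices of the $y\le Kh$ forest edges in that order, for which there are at most $(Un)^y$ choices.
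4. The indices of the $q$ further edges, for which there are at most $\binom{Un}{q}$ choices.

Fix a description in which all indices are distinct, and expose its forest edges in order. Each meets its prescribed parent with probability $1/n$, and its other end determines the child. These edges determine a set of at most $Kh$ vertices. The other $q$ edges are independent of this set, so Lemma 4 applies to each of them. The probability that a witness exists is therefore at most
$$2^h\,(4U)^{Kh}\binom{Un}{q}(36K^2\eta\delta)^q\le2^h\,(4U)^{Kh}\,(72eUK^2\eta)^{h/2}\le\frac1{20},$$
by (2). □

## 4 Bounding the service costs

Fix $p>1$ and $\beta\ge1$, and put
$$Q=\lceil8\cdot4^p\beta\rceil,\qquad\Lambda=16Q,\qquad\Theta=(2^p\Lambda)^{1/(p-1)}.$$
Choose an integer $U>\max\{32\Theta(Q+1),\,400\Lambda^2\}$ and let $K=\Lambda U$. Let $\eta=\min\{\eta_0,1/(20\Lambda)\}$. Take $\delta$ from the hypothesis and $m$ from Lemma 5, and put $\epsilon=\delta/(2U)$. All of these are constants.

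From $H$ we build a graph $N$ whose edges have *widths*.

- Replace each edge of $H$ by a path of two edges of width 1.
- Add a vertex $r$, and join it to each vertex of $L\cup R$ by a separate *root path* of $2\Lambda$ edges of width $U+1$.

The graph $N$ is simple and bipartite. Number its vertices $1,\dots,\nu$, and put
$$Z=\bigl\lceil(12^p\Lambda\nu^p)^{1/(p-1)}\bigr\rceil,\qquad\Gamma=\nu^pZ.$$
Then $Z$ is polynomial in $|V|$, and
$$(Z/12)^p\ge\Lambda\Gamma.\tag{3}$$

We place the two sides of $N$ on two skew lines. For an edge $e=ij$, with $i$ on the first side and $j$ on the second, define the *sites*
$$P_e(z)=\bigl((Z-z)\,i,\;z\,j,\;z\,\nu\bigr),\qquad z=0,1,\dots,Z.$$
These sites form the *wire* of $e$, and $z$ is the *level* of a site. The two ends of the wire are the positions of $i$ and $j$. Its other sites are called *relays*. Two wires meet only at a common end. Consecutive sites of a wire are at distance at most $2\nu$, and any two sites at levels $z$ and $z'$ are at distance at least $\nu|z-z'|$.

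The instance has budget $b=n$ and the following clients and facilities.

| Site | Clients | Facility |
|---|---|---|
| Relay on a wire of width $w$ | $w$ | cost 0, capacity $w$ |
| Vertex of $L$ | $U$ | cost 1, capacity $U$ |
| Vertex of $R$ | none | cost 1, capacity $U+1$ |
| The vertex $r$ | $h$ | none |

We may assume that all free facilities are open. Opening all of $L$ uses the whole budget and leaves a shortfall of $h$ in capacity. Each swap of a facility of $L$ for one of $R$ recovers one unit.

**Lemma 6** *If the conclusion of Lemma 3 holds, then $\mathrm{OPT}(n)\le8\cdot4^p\,\Gamma Uh$.*

*Proof* Open $(L\setminus A)\cup B$. By the choice of $\eta$ and $U$, the quantity $\Delta=Uh-|E(H')|$ is at most $Uh/\Lambda$. We route the clients of $A$ and of $r$ to $B$ in $N$ as follows.

- Send one unit along each edge of $H'$.
- Send $U-\deg_{H'}(x)$ units from each $x\in A$ to $r$.
- Send $U+1-\deg_{H'}(y)$ units from $r$ to each $y\in B$.

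The vertex $r$ receives $\Delta$ units and sends $\Delta+h$, as required. No edge carries more than its width. The flow summed over the edges of $N$ is at most
$$2Uh+2\Lambda(2\Delta+h)\le8Uh.$$

Decompose the flow into unit paths. On each path, the first client takes the place of a client at the first relay, who takes the place of a client at the second relay, and so on. The last displaced client goes to $B$. Each relay has enough clients to do this for all paths through it. A path of $\ell$ edges moves at most $\ell Z$ clients, each by a distance of at most $4\nu$, so it costs at most $4^p\Gamma\ell$. All other clients are served at distance 0. □

For the lower bound we must rule out shortcuts through space. The *star* of a vertex $v$ of $N$ is the set of sites on wires at $v$ whose level differs from that of $v$ by less than $Z/4$. Distinct stars are disjoint.

**Lemma 7** *Two sites at distance less than $Z/12$ lie on a common wire or in a common star.*

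*Proof* Let the sites be $P_e(z)$ and $P_{e'}(z')$, where $e=ij$ and $e'=i'j'$ are distinct, and let $D$ be their distance. Since $\nu|z-z'|\le D$,
$$\|P_e(z)-P_{e'}(z)\|\le D+2\nu|z-z'|\le3D<Z/4.$$
The vector on the left is $\bigl((Z-z)(i-i'),\,z(j-j'),\,0\bigr)$. If $i\ne i'$, then $z>3Z/4$, and this forces $j=j'$. By symmetry $z'>3Z/4$ as well, so both sites lie in the star of $j$. The case $j\ne j'$ is the same. □

Fix a feasible solution and an assignment of the clients. Let $A\subseteq L$ be the closed facilities of $L$, and let $B\subseteq R$ be the open facilities of $R$. For every client served at another site, draw an arc from its site to that of its facility.

No arc enters $A$ or $r$. At every open facility outside $B$, the capacity equals the number of resident clients, so the in-degree is at most the out-degree. Lemma 1 therefore gives $U|A|$ chains from $A$ to $B$. The cost of an arc is the service cost of its client, and the cost of a chain is the sum over its arcs.

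Call an arc *short* if its length is less than $Z/12$. By (3), a chain with an arc that is not short costs at least $\Lambda\Gamma$.

Consider a chain whose arcs are all short. List the stars it visits, omitting consecutive repetitions. Let $v$ and $v'$ be consecutive in this list, and take the part of the chain from its last site in the star of $v$ to its first site in the star of $v'$. By Lemma 7, each arc of this part lies on a wire. A site outside the stars belongs to only one wire, so the whole part lies on the wire of an edge $vv'$. We call this part a *crossing* of that wire.

A short arc from a vertex of $N$ cannot leave its star. Hence every arc of a crossing belongs to a client at a relay of the wire crossed. The crossings of the chain form a walk in $N$ from $A$ to $B$.

**Lemma 8** *Every crossing costs at least $\Gamma/2$. If a wire of width 1 is crossed $t$ times in all, these crossings together cost at least $\Gamma(t/2)^p$.*

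*Proof* An arc that changes the level by an integer $\theta\ge1$ costs at least $\nu^p\theta^p\ge\nu^p\theta$. The level changes in one crossing sum to at least $Z/2$, which proves the first claim.

In $t$ crossings the level changes sum to at least $tZ/2$. A wire of width 1 has fewer than $Z$ relay clients, and each gives at most one arc. By convexity the total cost is at least $Z\nu^p(t/2)^p$. □

**Lemma 9** *If (1) holds, then every solution with opening cost at most $(1+\epsilon)n$ has service cost greater than $Q\Gamma Uh$.*

*Proof* Suppose that the service cost is at most $Q\Gamma Uh$. The bound on the opening cost and the total capacity give
$$|B|\le|A|+\frac h{2U},\qquad(U+1)|B|\ge U|A|+h.$$
Hence $|A|\ge h(U-1)/(2U)\ge h/4$, and there are at least $Uh/4$ chains.

A walk in $N$ from $L$ to $R$ has at least two edges, so every chain costs at least $\Gamma$. Therefore
$$|A|\le Qh,\qquad|B|\le(Q+1)h.\tag{4}$$

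We now discard two kinds of chains.

1. Discard the chains of cost at least $\Lambda\Gamma$. There are at most $QUh/\Lambda=Uh/16$ of them. Every other chain has only short arcs.
2. Let $t_e$ be the number of crossings of a wire $e$ of width 1 by the chains that are left. Discard the chains that cross such a wire with $t_e>\Theta$. By Lemma 8, their number is at most
$$\sum_{e:\,t_e>\Theta}t_e\le\Theta^{1-p}\sum_e t_e^{\,p}\le\Theta^{1-p}\,2^pQUh=\frac{Uh}{16}.$$

At least $Uh/8$ chains remain, and we keep $\lceil Uh/8\rceil$ of them. By Lemma 8, each has fewer than $2\Lambda$ crossings. Shorten its walk to a path in $N$ from $A$ to $B$. This path is too short to contain a root path, so it corresponds to a path in $H$ with at most $\Lambda$ vertices.

Every edge of $H$ lies on at most $\Theta$ of these paths. Their union has at most $\Lambda Uh=Kh$ vertices, so (1) lets us apply Lemma 2 with $T=A\cup B$ and $q=h$. By (4), at most $4(Q+1)h$ edges of the union have an end in $T$. Each path begins with such an edge. Thus
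$$Uh/8\le4\Theta(Q+1)h,$$
which contradicts the choice of $U$. □

*Proof of Theorem 1* The instance is constructed from $G$ in randomized polynomial time. In the Yes case, with probability at least $9/10$, Lemmas 3 and 6 give $\beta\,\mathrm{OPT}(n)\le Q\Gamma Uh$. In the No case, with probability at least $9/10$, Lemmas 5 and 9 show that every solution with opening cost at most $(1+\epsilon)n$ has service cost greater than $Q\Gamma Uh$. An algorithm as in the theorem would distinguish the two cases with bounded error. □

## 5 A tight example for large swaps

In this section costs are metric and all capacities equal $U\ge12$. Fix integers $a,k\ge1$, and put
$$\gamma=\frac1{2aU},\qquad\delta_0=2^{-2aU(U+5)},\qquad\delta=\gamma\delta_0.$$

**Lemma 10** *There is a $U$-regular bipartite multigraph with sides $S$ and $O$ of size $k$ in which every set of $x\le\delta_0k$ vertices spans at most $(1+\gamma)x$ edges.*

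*Proof* Take the union of $U$ independent random perfect matchings, and fix a set $X$ of $x$ vertices. There are at most $Ux$ pairs consisting of a matching and a vertex of $X\cap S$. For any $y$ such pairs, the probability that all the corresponding edges end in $X$ is at most $(x/k)^y$. So the probability that some set of size $x$ spans too many edges is at most
$$\binom{2k}{x}2^{Ux}(x/k)^{(1+\gamma)x}\le\bigl(2e\,2^U\delta_0^{\gamma}\bigr)^x\le4^{-x}.$$
The sum over $x\ge1$ is less than 1. □

The facilities are the vertices of this graph. As in [2], each edge $so$ is a client, placed at distance $a$ from $s\in S$ and at distance 1 from $o\in O$. We use shortest-path distances, truncated at $3a+2$. Then $c(S)=aUk$ and $c(O)=Uk$. Every facility is full in both solutions, so a feasible move from $S$ has $|B|\ge|A|$, and its size is $|A|$.

**Lemma 11** *For every feasible move with $|A|\le\delta k$,*
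$$c\bigl((S\setminus A)\cup B\bigr)-c(S)\ge2a(U-4)\,|A|-\bigl((a-1)U+4a\bigr)|B|.$$

*Proof* Take an optimal assignment after the move. If client $j$ is served by $i$, define its *excess* to be $d(i,j)-a$ when $i\in S$, and $d(i,j)-1$ when $i\in O$. At most $U|B|$ clients are served by $B$. So the change in service cost is at least the total excess minus $(a-1)U|B|$.

For a client $j=so$ there are three cases.

1. If $i=s$ or $i=o$, the excess is 0.
2. If $i\in S\setminus\{s\}$ is adjacent to $o$, then $d(i,j)=a+2$ and the excess is 2.
3. Otherwise $d(i,j)\ge3a+2$ when $i\in S$, and $d(i,j)\ge2a+1$ when $i\in O$. The excess is at least $2a$.

Draw an arc from $s$ to $i$ for every client with $i\ne s$. Lemma 1 gives $U|A|$ chains, one beginning with each client of $A$. Call a chain *cheap* if its total excess is less than $2a$.

A cheap chain consists of at most $a-1$ arcs of the second kind, followed by one arc of the first kind. It therefore traces a walk of at most $2a-1$ edges from $A$ to $B$ in the graph of Lemma 10. The first edge of this walk is the first client of the chain. The walk does not return to its starting vertex, because that facility is closed. We can thus shorten it to a path with the same first edge.

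The union of these paths has $x\le2aU|A|\le\delta_0k$ vertices. By Lemma 10 it has at most $x+\gamma x\le x+|A|$ edges. The first edges of the paths are distinct, so Lemma 2 with $T=A\cup B$ shows that at most $4|A|+2|B|$ chains are cheap. The total excess is therefore at least $2a\bigl((U-4)|A|-2|B|\bigr)$, which proves the lemma. □

*Proof of Theorem 2* For the first part take $a=3$. Give each facility of $S$ the opening cost $6(U-4)/\lambda$, and each facility of $O$ the opening cost $(2U+12)/\lambda$. By Lemma 11, no move of size at most $\delta k$ decreases $\lambda f+c$. Moreover
$$\frac{f(S)+c(S)}{f(O)+c(O)}=\frac{6(U-4)+3\lambda U}{2U+12+\lambda U}\ge3-\frac{30}{U+6}.$$

For the second part take $U=12$ and $a=\lfloor\log_2(k/t)/413\rfloor$. There is nothing to prove if $a=0$. Otherwise $\delta=2^{-408a}/(24a)\ge2^{-413a}$, so $t\le\delta k$. A feasible move that keeps at most $k$ facilities has $|B|=|A|$. By Lemma 11, a move of size at most $t$ changes the cost by at least
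$$\bigl(16a-12(a-1)-4a\bigr)|A|=12|A|\ge0.$$
Finally, $c(S)=a\,c(O)$. □

## 6 Conclusions

Passing clients between full facilities is an obstacle to local search with metric costs. With a budget and $p>1$ it is, conditionally, an obstacle to every polynomial-time algorithm.

The restrictions in Theorem 1 are each used in the proof. For $p=1$ a wire does not limit the number of clients that use it. If relays counted against the budget, closing one of them would pay for a large facility. We do not know whether the Small-Set Expansion Hypothesis can be removed, or whether swaps of constant size achieve ratio $O(\log k)$ for uniform capacitated $k$-median.

## References

1. Adamczyk, M., Byrka, J., Marcinkowski, J., Meesum, S.M., Włodarczyk, M.: Constant-factor FPT approximation for capacitated $k$-median. In: ESA (2019)
2. Aggarwal, A., Louis, A., Bansal, M., Garg, N., Gupta, N., Gupta, S., Jain, S.: A 3-approximation algorithm for the facility location problem with uniform capacities. Math. Program. **141**, 527–547 (2013)
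3. Arora, S., Bollobás, B., Lovász, L., Tourlakis, I.: Proving integrality gaps without knowing the linear program. Theory Comput. **2**, 19–51 (2006)
4. Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., Pandit, V.: Local search heuristics for $k$-median and facility location problems. SIAM J. Comput. **33**(3), 544–562 (2004)
5. Bansal, M., Garg, N., Gupta, N.: A 5-approximation for capacitated facility location. In: ESA (2012)
6. Chudak, F., Williamson, D.P.: Improved approximation algorithms for capacitated facility location problems. Math. Program. **102**(2), 207–222 (2005)
7. Cohen-Addad, V.: Approximation schemes for capacitated clustering in doubling metrics. In: SODA (2020)
8. Cohen-Addad, V., Gupta, A., Kumar, A., Lee, E., Li, J.: Tight FPT approximations for $k$-median and $k$-means. In: ICALP (2019)
9. Cohen-Addad, V., Li, J.: On the fixed-parameter tractability of capacitated clustering. In: ICALP (2019)
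10. Dai, H., Li, S.: Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348 (2026)
11. Dinitz, M., Kortsarz, G., Raz, R.: Label cover instances with large girth and the hardness of approximating basic $k$-spanner. ACM Trans. Algorithms **12**(2) (2016)
12. Friggstad, Z., Wu, P.: Multiple swap local search approximations for uniform-cost capacitated facility location with extensions to outliers. arXiv:2610.41187 (2026)
13. Gadekar, A., Thejaswi, S.: Capacitated fair-range clustering: hardness and approximation algorithms. Preprint (2025)
14. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**(1), 228–248 (1999)
15. Gupta, A., Tangwongsan, K.: Simpler analyses of local search algorithms for facility location. arXiv:0809.2554 (2008)
16. Gupta, N., Pancholi, A.: Improved local search based approximation algorithm for hard uniform capacitated $k$-median problem. arXiv:1804.08948 (2018)
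17. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
18. Korupolu, M.R., Plaxton, C.G., Rajaraman, R.: Analysis of a local search heuristic for facility location problems. J. Algorithms **37**(1), 146–188 (2000)
19. Manurangsi, P.: Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. Algorithms **11**(1) (2018)
20. Megiddo, N., Supowit, K.J.: On the complexity of some common geometric location problems. SIAM J. Comput. **13**(1), 182–196 (1984)
21. OpenAI: The approximation threshold for metric $k$-median. Preprint, github.com/openai/math (2026)
22. Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: STOC (2010)
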